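# Sharp complexity exponents for the modified Hestenes–Stiefel⁺ training algorithm on smooth error functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** artificial neural networks, descent conjugate gradient algorithm, modified secant equation, worst-case complexity, higher-order smoothness

**Abstract.** Livieris and Pintelas proved that their modified Hestenes–Stiefel⁺ training algorithm satisfies $\liminf\|g_k\|=0$. We determine how fast this happens on smooth nonconvex functions, without adding restarts or safeguards. Suppose that the iterates stay in a bounded open convex set on which the derivatives of orders $1$, $2$ and $p\ge2$ are Lipschitz continuous. Then, for any strong Wolfe steps, a gradient of norm below $\varepsilon$ is reached in $O(\varepsilon^{-2-1/p})$ iterations, with a constant independent of the dimension. When the Armijo parameter is less than $1/2$, the exponent of this dimension-free bound is optimal for every $p$. In a fixed dimension $n$ we also obtain the bound $O(\varepsilon^{-1-n/p})$. For real analytic functions and bounded iterates, which includes logistic networks with weight decay, the smallest of the first $N$ gradient norms is $O(N^{-1-b})$ for some $b>0$.

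## 1. Introduction

A feedforward neural network is trained by minimizing an error function $E$ of its weight vector $w\in\mathbb R^n$. The usual choice is

$$E(w)=\frac12\sum_{i}\|o_i(w)-t_i\|^2, \tag{1.1}$$

where $o_i(w)$ is the output for the $i$th pattern and $t_i$ is its target. A positive multiple of $\|w\|^2$, called weight decay, is often added. With logistic activations this function is nonconvex but real analytic.

Conjugate gradient methods suit this problem because they store only a few vectors. They compute

$$w_{k+1}=w_k+\eta_kd_k, \tag{1.2}$$

where $\eta_k>0$ is the learning rate and $d_k$ combines the gradient $g_k=\nabla E(w_k)$ with $\beta_kd_{k-1}$. Writing $y_{k-1}=g_k-g_{k-1}$, the Hestenes–Stiefel [11] and Polak–Ribière coefficients are

$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm PR}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$

Powell [16] showed that these methods can cycle away from stationary points. The later convergence results relevant here fall into two groups.

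The first group truncates the coefficient from below. Gilbert and Nocedal [9] proved $\liminf\|g_k\|=0$ for the resulting HS⁺ and PR⁺ methods, assuming sufficient descent, a bounded level set and a Lipschitz gradient. Hager and Zhang [10] developed this argument for a method that always generates descent directions. Livieris and Pintelas [13] combined the modified secant equation of Wei et al. [17] with the descent technique of Zhang et al. [21]. Their Theorem 3.1 gives the same conclusion for the resulting algorithm, MHS⁺-CG. These theorems provide no rate.

The second group provides complexity bounds. Bounds of order $\varepsilon^{-2}$ are available for methods that test the search direction and restart or correct it when the test fails [4,12,15]. For unrestarted classical methods, Das Gupta et al. [6] obtained rates on strongly convex functions with exact line searches. The lack of nonconvex guarantees is noted in [18]. Diao [7] recently showed that the Hestenes–Stiefel method can fail on a smooth function whose level sets are unbounded.

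In this paper, we replace the conclusion of [13, Theorem 3.1] by explicit rates for the same algorithm. We assume bounded iterates and more smoothness than [13]; the extra smoothness is automatic for logistic networks. The number of iterations needed to reach $\|g_k\|<\varepsilon$ is bounded as follows.

| Smoothness on a bounded open convex set containing the iterates | Bound | Result |
|---|---|---|
| Lipschitz derivatives of orders $1$, $2$ and $p\ge2$, any dimension | $O(\varepsilon^{-2-1/p})$ | Theorem 3.1 |
| The same, in fixed dimension $n$ | $O(\varepsilon^{-1-n/p})$ | Theorem 3.2 |
| $E$ real analytic on $\mathbb R^n$, Łojasiewicz exponent $\vartheta\in[\frac12,1)$ | $O(\varepsilon^{-2+1/\vartheta-\omega})$ for all $\omega>0$ | Theorem 3.3 |

Theorem 4.1 shows that the exponent $2+1/p$ is optimal when the Armijo parameter is less than $1/2$, the dimension may grow, and any strong Wolfe step is allowed. In particular, the exact exponent for a Lipschitz Hessian is then $5/2$. The upper bounds also hold for HS⁺ and PR⁺ under sufficient descent (Remark 3.1). To our knowledge, no rates that improve with higher-order smoothness were known for these unrestarted methods.

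We use two ideas of Gilbert and Nocedal [9]: the directions turn slowly, and small changes in the gradient damp the search direction. The main new step bounds how much the gradient can oscillate along a stretch of iterates on which $E$ barely decreases. It is an analogue, for polygonal paths, of the Colombini–Jannelli–Spagnolo lemma on smooth functions of one variable [5,8].

Section 2 recalls the algorithm. Section 3 proves the upper bounds, Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2. Modified Hestenes–Stiefel⁺ conjugate gradient training algorithm

Let $E_k=E(w_k)$ and $s_k=w_{k+1}-w_k$. The modified secant equation of [13] replaces $y_k$ by

$$\tilde y_k=y_k+\rho_k\frac{\max\{\theta_k,0\}}{s_k^Tb_k}\,b_k,\qquad \theta_k=2(E_k-E_{k+1})+(g_{k+1}+g_k)^Ts_k, \tag{2.1}$$

where $\rho_k=1$ if $\|s_k\|\le1$ and $\rho_k=0$ otherwise. We allow $b_k=y_k$, or any nonzero $b_k$ with $|s_k^Tb_k|\ge c_0\|s_k\|\|b_k\|$ for a fixed $c_0\in(0,1]$. This includes both variants implemented in [13], namely $b_k=s_k$ and $b_k=y_k$.

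The directions are $d_0=-g_0$ and

$$d_k=-g_k+\beta_k\Big(I-\frac{g_kg_k^T}{\|g_k\|^2}\Big)d_{k-1},\qquad \beta_k=\max\Big\{\frac{g_k^T\tilde y_{k-1}}{d_{k-1}^T\tilde y_{k-1}},0\Big\}. \tag{2.2}$$

They satisfy

$$g_k^Td_k=-\|g_k\|^2. \tag{2.3}$$

**Algorithm 1** (MHS⁺-CG [13]).

*Step 1.* Choose $w_0$ and $0<\sigma_1<\sigma_2<1$, and set $k=0$.

*Step 2.* Stop if $g_k=0$. Otherwise form $d_k$ by (2.2), with $d_0=-g_0$.

*Step 3.* Take any $\eta_k>0$ for which the point (1.2) satisfies the strong Wolfe conditions

$$E_{k+1}-E_k\le\sigma_1\eta_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma_2|g_k^Td_k|. \tag{2.4}$$

*Step 4.* Increase $k$ by one and return to Step 2.

**Remark.** Formula (2.2) is the form used in the analysis of [13]; Eq. (2.6) there omits the square on $\|g_k\|$. We leave out the error goal and the epoch limit, since they only cut a run short.

## 3. Global convergence analysis

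We work under the following assumptions.

**Assumption 1.** The iterates lie in an open convex set $\Omega$ of finite diameter $D$.

**Assumption 2.** For some integer $p\ge2$, $E$ is of class $C^p$ on $\Omega$. For $r=1,2,p$, the derivative $\nabla^rE$ is Lipschitz continuous on $\Omega$ in the operator norm, with constant $L_r>0$.

Assumption 1 holds whenever the level set $\{w:E(w)\le E_0\}$ is bounded. We write

$$\Delta=E_0-\inf_\Omega E,\qquad \Lambda=L_1+L_2D,$$

$$\gamma_k=\|g_k\|,\qquad u_k=\frac{d_k}{\|d_k\|},\qquad \alpha_k=\frac{\gamma_k}{\|d_k\|},\qquad \xi_k=\frac{\|y_k\|}{\gamma_k}.$$

By (2.3), $\alpha_k\in(0,1]$ is the cosine of the angle between $d_k$ and $-g_k$, and $\alpha_0=1$. All gradients considered below are nonzero.

The first lemma contains everything we need from the algorithm.

**Lemma 3.1.** *With $K=(1+1/c_0)/(1-\sigma_2)$, Algorithm 1 satisfies*

$$\alpha_k\le K\xi_k\alpha_{k+1}, \tag{3.1}$$

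$$\|u_{k+1}-u_k\|\le2\Big(\alpha_{k+1}+\frac{\alpha_k\gamma_k}{\gamma_{k+1}}\Big), \tag{3.2}$$

$$E_k-E_{k+1}\ge\sigma_1\alpha_k\gamma_k\|s_k\|. \tag{3.3}$$

**Proof.** By (2.3) and (2.4), $d_k^Ty_k\ge(1-\sigma_2)\gamma_k^2$. Hence the number $H=\xi_k/((1-\sigma_2)\alpha_k)$ is at least $1$.

We have $\tilde y_k=y_k+t\,b_k/(d_k^Tb_k)$ for some $t\ge0$. Therefore $g_{k+1}^T\tilde y_k/d_k^T\tilde y_k$ is a convex combination of $g_{k+1}^Ty_k/d_k^Ty_k$ and $g_{k+1}^Tb_k/d_k^Tb_k$. It follows that

$$\frac{\beta_{k+1}\|d_k\|}{\gamma_{k+1}}\le\max\{H,1/c_0\}.$$

By (2.2), $1/\alpha_{k+1}\le1+\max\{H,1/c_0\}\le(1+1/c_0)H$, which is (3.1).

If $u_k$ is parallel to $g_{k+1}$, then $\alpha_{k+1}=1$ and (3.2) is trivial. Otherwise let $e$ be the normalized projection of $u_k$ onto $g_{k+1}^\perp$. Since $\beta_{k+1}\ge0$, both $u_k$ and $u_{k+1}$ have the form $a\,g_{k+1}/\gamma_{k+1}+\sqrt{1-a^2}\,e$. Such a vector lies within $\sqrt2|a|$ of $e$. For $u_{k+1}$ we have $|a|=\alpha_{k+1}$, and for $u_k$ condition (2.4) gives $|a|\le\alpha_k\gamma_k/\gamma_{k+1}$. This proves (3.2).

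Inequality (3.3) is the first condition in (2.4). □

Call the step from $w_k$ to $w_{k+1}$ *active* if $2K\xi_k>1$, and *passive* otherwise. A passive step satisfies

$$\alpha_k\le\alpha_{k+1}/2,\qquad \gamma_k\le2\gamma_{k+1}. \tag{3.4}$$

For a range of indices $J=[i,j]$, whose steps are $i,\dots,j-1$, put

$$W(J)=\sum_{i\le k<j,\ k\text{ active}}\ln(1+\xi_k).$$

This quantity controls the number of all steps, including the passive ones.

**Lemma 3.2.** $N\le3K\,W([0,N])$.

**Proof.** Multiply (3.1) over $k<N$ and use $\alpha_0=1\ge\alpha_N$. With Bernoulli's inequality, this gives

$$2^N\le\prod_{k<N}2K\xi_k\le\prod_{k<N,\ k\text{ active}}(1+\xi_k)^{2K}.$$

Taking logarithms proves the claim. □

Next, we bound the total turning of the directions. The bound involves the rate at which the gradient actually changes along the path, which may be much smaller than $L_1$.

**Lemma 3.3.** *Let $i<j$ and let step $j-1$ be active. Suppose that $\gamma_k\ge\gamma>0$ for $i\le k\le j$ and that $\|y_k\|\le m\|s_k\|$ for $i\le k<j$. Then, with $K_1=20K/\sigma_1$,*

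$$\sum_{k=i}^{j-2}\|u_{k+1}-u_k\|\le K_1\frac{m(E_i-E_j)}{\gamma^2}.$$

**Proof.** By (3.3), $\alpha_k\xi_k\gamma_k^2\le m(E_k-E_{k+1})/\sigma_1$. For an active step, both $\alpha_k$ and $\alpha_k\gamma_k/\gamma_{k+1}$ are therefore at most $2Km(E_k-E_{k+1})/(\sigma_1\gamma^2)$. So the sum of either quantity over the active steps is at most

$$S=\frac{2Km(E_i-E_j)}{\sigma_1\gamma^2}.$$

Every maximal run of passive steps is followed by an active step of the range. By (3.4), the sum of $\alpha_k$ over the passive steps is at most $S$, and that of $\alpha_k\gamma_k/\gamma_{k+1}$ is at most $2S$. Summing (3.2) gives the bound $10S$. □

Let $\kappa\in(0,1/4]$ be a constant depending only on $p$, to be fixed in Lemma 3.5, and let $\delta=\kappa/K_1$. Call the range $J=[i,j]$ *cheap* if

$$\Lambda(E_i-E_j)\le\delta\min_{i\le k\le j}\gamma_k^2. \tag{3.5}$$

A single index is cheap, and so is every subrange of a cheap range.

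Let $x:[0,T]\to\Omega$ parametrize the polygon $w_i,\dots,w_j$ by arc length, and set

$$G(t)=\nabla E(x(t)),\qquad m=\sup\|G'\|\le L_1.$$

Derivatives are taken away from the vertices. We write $T(J)$ and $m(J)$ when the range must be specified, and set both to zero if $i=j$.

**Lemma 3.4.** *Suppose that Assumptions 1 and 2 hold and that $J$ is cheap, with an active last step. Then $T\le2D$, and there is a vector polynomial $P$ of degree at most $p-2$ such that*

$$\|G'(t)-P(t)\|\le\kappa m+L_pT^{p-1}\qquad\text{on }[0,T].$$

**Proof.** By Lemma 3.3, any two directions of the polygon differ by at most $\Theta=\kappa m/\Lambda\le1/4$. Their mean $\bar u=(w_j-w_i)/T$ thus satisfies $\|x'(t)-\bar u\|\le\Theta$. In particular $\|\bar u\|\ge1/2$, so $T\le2D$.

The chord $z(t)=w_i+t\bar u$ lies in $\Omega$ and agrees with $x$ at both ends. Hence $\|x(t)-z(t)\|\le\Theta T/2\le\Theta D$. For $F(t)=\nabla E(z(t))$ we obtain

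$$\|G'-F'\|\le L_1\Theta+L_2D\Theta=\kappa m.$$

Since $F^{(p-1)}$ is $L_p$-Lipschitz, we can take for $P$ the Taylor polynomial of $F'$ of degree $p-2$ at $0$. □

The next lemma is the central estimate. Define

$$Z(\varepsilon)=D\Big(\frac{L_p}{\varepsilon}\Big)^{1/p}+\Big(\frac{L_1D}{\varepsilon}\Big)^{1/(2p)}.$$

**Lemma 3.5.** *Suppose that Assumptions 1 and 2 hold. The constant $\kappa=\kappa(p)$ can be chosen so that every cheap range $J$ on which $\gamma_k\ge\varepsilon$ satisfies $W(J)\le C_pZ(\varepsilon)$, where $C_p$ depends only on $p$.*

**Proof.** Put $a=1/(2p)$ and $\lambda=4(6\kappa)^{1/p}$. Choose $\kappa$ so small that $2p\lambda^a\le1/2$; in particular $\lambda<1$ and $6\kappa<1$. Let

$$h=(\varepsilon/L_p)^{1/p},\qquad X(J)=\frac{m(J)T(J)}{\varepsilon},\qquad \psi(\tau)=\max\{\tau-\sqrt\tau,0\}.$$

The function $\psi$ is convex and nondecreasing, and $\psi(0)=0$, so it is superadditive. Since $\sum\xi_k\le X$ over the steps of $J$, every such step satisfies

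$$\ln(1+\xi_k)\le\ln(1+X)\le2pX^a,\qquad\text{and}\qquad W(J)\le X. \tag{3.6}$$

We prove by induction on the number of steps that

$$W(J)\le C_1X(J)^a+C_2\psi\big(T(J)/h\big), \tag{3.7}$$

where

$$C_1=\max\{2^p/\kappa,\ 8p^2(1+4/\kappa)\},\qquad C_2=\frac{(2p+2C_1)\kappa^{-a}}{\sqrt2-1}.$$

A range without steps is trivial. Deleting a passive last step leaves $W$ unchanged and does not increase the right side of (3.7). We may thus assume that the last step is active. Write $\tau=T/h$.

*Case I: $\kappa m\le L_pT^{p-1}$.* Here $X\le\tau^p/\kappa$. If $\tau\le2$, then (3.6) gives $W(J)\le X\le C_1X^a$.

If $\tau>2$, remove a step containing the midpoint $T/2$. This leaves two ranges, each with fewer steps and of length at most $T/2$. By (3.6) and the induction hypothesis,

$$W(J)\le(2p+2C_1)X^a+2C_2\psi(\tau/2).$$

Now $X^a\le\kappa^{-a}\sqrt\tau$ and $\psi(\tau)-2\psi(\tau/2)=(\sqrt2-1)\sqrt\tau$. Hence $W(J)\le C_2\psi(\tau)$.

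*Case II: $\kappa m>L_pT^{p-1}$.* Lemma 3.4 gives $\|G'-P\|\le2\kappa m$, so $\max\|P\|\ge m/2$. Choose a unit vector $e$ such that $\pi=e^TP$ satisfies $\max_{[0,T]}|\pi|\ge m/2$.

The roots of $\pi^2-(3\kappa m)^2$ cut $[0,T]$ into at most $2p$ intervals. On each of them, either $|\pi|\le3\kappa m$ throughout or $|\pi|\ge3\kappa m$ throughout. Call the interval *low* or *high* accordingly. At most $2p$ steps contain a cut point in their interior, and each contributes at most $\ln(1+X)$ to $W(J)$.

Let $I$ be a high interval. On $I$ the derivative $e^TG'$ has constant sign, and $|e^TG'|\ge\kappa m\ge\kappa\|G'\|$. Thus $e^TG$ moves monotonically through an interval of length at most $X\varepsilon$, and

$$\int_I\frac{\|G'\|\,dt}{\max\{\|G\|,\varepsilon\}}\le\frac1\kappa\int_I\frac{|e^TG'|\,dt}{\max\{|e^TG|,\varepsilon\}}\le\frac4\kappa\ln(1+X). \tag{3.8}$$

Along step $k$, let $\phi(t)$ be the integral of $\|G'\|$ from the start of the step. Then $\max\{\|G\|,\varepsilon\}\le\gamma_k+\phi$. The integral over this step of the left integrand in (3.8) is therefore at least $\ln(1+\xi_k)$. So the steps contained in $I$ contribute at most $(4/\kappa)\ln(1+X)$ in total.

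Let $I$ be a low interval. The Remez inequality [2, Section 5.1] states that a real polynomial of degree at most $p$ satisfies

$$\max_{[0,T]}|\pi|\le(4T/|I|)^p\max_I|\pi|.$$

Hence $|I|\le\lambda T$. The steps contained in $I$, if any, form a cheap range $J'$ with fewer steps than $J$ and with $X(J')\le\lambda X$.

Apply the induction hypothesis to these ranges, and use (3.6) and the superadditivity of $\psi$. We get

$$W(J)\le4p^2(1+4/\kappa)X^a+2p\lambda^aC_1X^a+C_2\psi(\tau)\le C_1X^a+C_2\psi(\tau).$$

This proves (3.7).

Finally, delete the passive steps at the end of $J$. For the remaining range, $T\le2D$ and $X\le2L_1D/\varepsilon$, so (3.7) gives the lemma. □

We can now prove the main theorem.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold. If Algorithm 1 has $\|g_k\|\ge\varepsilon>0$ for $k=0,\dots,N$, then*

$$N\le C\Big(1+\frac{(L_1+L_2D)\Delta}{\varepsilon^2}\Big)\Big(D\Big(\frac{L_p}{\varepsilon}\Big)^{1/p}+\Big(\frac{L_1D}{\varepsilon}\Big)^{1/(2p)}\Big),$$

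*where $C$ depends only on $p$, $\sigma_1$, $\sigma_2$ and $c_0$. In particular, $N=O(\varepsilon^{-2-1/p})$ as $\varepsilon\to0$, and*

$$\min_{k\le N}\|g_k\|=O\big(N^{-p/(2p+1)}\big).$$

**Proof.** Partition $\{0,\dots,N\}$ from left to right into cheap ranges, each as long as possible. Let $i_1<\dots<i_R$ be their first indices.

Each of the $R-1$ steps joining two ranges contributes at most $\ln(1+L_1D/\varepsilon)\le2pZ(\varepsilon)$ to $W([0,N])$. Lemmas 3.2 and 3.5 therefore give

$$N\le3K(C_p+2p)\,R\,Z(\varepsilon). \tag{3.9}$$

For $r<R$, the range $[i_r,i_{r+1}]$ is not cheap. It thus contains an index $k_r$ with

$$E_{i_r}-E_{i_{r+1}}>\frac\delta\Lambda\gamma_{k_r}^2. \tag{3.10}$$

Summing (3.10) gives $R\le1+\Lambda\Delta/(\delta\varepsilon^2)$, and (3.9) completes the proof. □

In a fixed dimension, the values taken by $E$ at nearly stationary points are scarce, which reduces $R$. We use the following result of Yomdin [19] (see also [20, Chapter 1]). For a polynomial of degree at most $p$ on a ball of radius $r$ in $\mathbb R^n$, the values taken at points with gradient norm at most $t$ can be covered by $C(n,p)$ intervals of length $tr$.

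**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, $N=O(\varepsilon^{-1-n/p})$ as $\varepsilon\to0$. The implied constant may depend on $n$, $p$, $E$, $\Omega$ and the parameters of the algorithm.*

**Proof.** Let $0<t\le2\sup_\Omega\|\nabla E\|$. Cover $\Omega$ by $O(t^{-n/p})$ balls of radius $t^{1/p}$ centred in $\Omega$. On the part of each ball lying in $\Omega$, the Taylor polynomial of degree $p$ approximates $E$ to within $O(t^{1+1/p})$, and its gradient approximates $\nabla E$ to within $O(t)$. By Yomdin's result, the set

$$V_t=\{E(w):w\in\Omega,\ \|\nabla E(w)\|\le t\}$$

is covered by $O(t^{-n/p})$ intervals of length $O(t^{1+1/p})$.

The intervals $[E_{i_{r+1}},E_{i_r}]$ have disjoint interiors. Those with $t/2<\gamma_{k_r}\le t$ meet $V_t$, and by (3.10) they are longer than $\delta t^2/(4\Lambda)$. Each covering interval meets $O(t^{1/p-1})$ of them, so their number is $O(t^{-1-(n-1)/p})$.

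Summing over $t=\varepsilon,2\varepsilon,4\varepsilon,\dots$ gives $R=O(\varepsilon^{-1-(n-1)/p})$. Now apply (3.9). □

For analytic functions we count the cheap ranges with the Łojasiewicz inequality [14]. It states that every point $\bar w$ has a neighborhood on which $\|\nabla E\|\ge c|E-E(\bar w)|^\vartheta$, for some $c>0$ and $\vartheta\in[\frac12,1)$. Its use for deriving rates is standard; see [1].

**Theorem 3.3.** *Let $E$ be real analytic on $\mathbb R^n$, let Algorithm 1 generate an infinite bounded sequence, and put $E_*=\lim E_k$. There are $c>0$ and $\vartheta\in[\frac12,1)$ such that*

$$\|g_k\|\ge c(E_k-E_*)^\vartheta\qquad\text{for all }k. \tag{3.11}$$

*For any such $\vartheta$ and every $\omega>0$,*

$$\min_{k\le N}\|g_k\|=O\big(N^{-1/(2-1/\vartheta+\omega)}\big),\qquad E_N-E_*=O\big(N^{-1/(2\vartheta-1+\omega)}\big).$$

**Proof.** The accumulation points form a compact set on which $E=E_*$. Covering it by finitely many Łojasiewicz neighborhoods gives (3.11) for large $k$. Decreasing $c$ gives it for all $k$.

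Assumptions 1 and 2 hold for every $p$ on a ball containing the iterates. Suppose that $\gamma_k\ge\varepsilon$ for $k\le N$, with $\varepsilon$ small, and put $e_r=E_{i_r}-E_*$. By (3.10) and (3.11), there is a constant $c'>0$ with

$$e_r-e_{r+1}\ge c'\max\{\varepsilon^2,e_{r+1}^{2\vartheta}\}.$$

Let $t_0=\varepsilon^{1/\vartheta}$. At most $1+t_0/(c'\varepsilon^2)$ of the numbers $e_r$ lie in $[0,t_0]$. For $t\ge t_0$, at most $1+t^{1-2\vartheta}/c'$ of them lie in $(t,2t]$. Both bounds are $O(\varepsilon^{1/\vartheta-2})$, and $O(\ln(1/\varepsilon))$ dyadic intervals cover $(t_0,e_1]$.

Choosing $p>1/\omega$ in (3.9), we obtain $N=O(\varepsilon^{1/\vartheta-2-\omega})$. This is the first estimate. The second follows by taking $\varepsilon=c(E_N-E_*)^\vartheta$. □

Since $2-1/\vartheta<1$, we obtain the following consequence for training.

**Corollary 3.1.** *Apply Algorithm 1 to the error function (1.1) of a logistic network, and suppose that either weight decay is added or the weights remain bounded. Then the algorithm stops at a stationary point, or $\min_{k\le N}\|g_k\|=O(N^{-1-b})$ for some $b>0$.*

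Boundedness is a real hypothesis in the absence of weight decay, because (1.1) can have unbounded level sets. For instance, if the outgoing weights of a hidden neuron vanish, its incoming weights do not affect $E$.

**Remark 3.1.** Theorems 3.1–3.3 also hold for $d_k=-g_k+\beta_kd_{k-1}$ with $\beta_k=\max\{\beta_k^{\rm HS},0\}$ or $\beta_k=\max\{\beta_k^{\rm PR},0\}$, provided that (2.4) holds and $g_k^Td_k\le-c\|g_k\|^2$ for a fixed $c\in(0,1]$. The constants then depend on $c$.

Indeed, $d_k^Ty_k\ge(1-\sigma_2)c\gamma_k^2$ yields (3.1) with $K=2/((1-\sigma_2)c)$. The proof of [9, Lemma 4.1] gives $\|u_{k+1}-u_k\|\le2\alpha_{k+1}$, and (3.3) holds with $c\sigma_1$ in place of $\sigma_1$. The bound $\alpha_N\le1/c$ adds $\log_2(1/c)$ in Lemma 3.2. This term is absorbed in (3.9), since $L_1D\ge\|y_0\|\ge(1-\sigma_2)\varepsilon$ whenever $N\ge1$.

## 4. Worst-case examples

In this section, we show that the exponent in Theorem 3.1 cannot be lowered. As in [3,16], we first prescribe points, gradients and values, and then interpolate them.

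The run repeats one pattern. A cycle on a quadratic function makes the direction almost orthogonal to the gradient. The iterates then cover a unit distance in a long zigzag, after which $\beta_k$ vanishes and the direction changes. The zigzag, whose turning angles halve at each step, is a variant of the orbit of Diao [7].

Fix $p\ge2$, $0<\sigma_1<1/2$ and $\sigma_1<\sigma_2<1$. All implied constants depend only on these numbers, and $A\asymp B$ means that $A/B$ lies between two positive constants. Auxiliary letters from Section 3 are reused with new meanings.

Our values will always obey

$$E_{k+1}-E_k=\tfrac12(g_k+g_{k+1})^Ts_k. \tag{4.1}$$

Then $\theta_k=0$, so $\beta_k=\max\{\beta_k^{\rm HS},0\}$ for every choice of $b_k$. Moreover, a step with $\eta_k>0$ satisfies (2.4) as soon as

$$\tau_k=\frac{g_{k+1}^Td_k}{g_k^Td_k}\qquad\text{satisfies}\qquad|\tau_k|\le\bar\tau:=\min\{\sigma_2,1-2\sigma_1\}. \tag{4.2}$$

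### 4.1. A cycle on a quadratic function

Let $Q(z)=\frac12z^TAz$ on $\mathbb R^2$, with $A=\operatorname{diag}(h^2,1)$. Identity (4.1) is automatic for $Q$. Hats denote the quantities of a run on $Q$.

**Lemma 4.1.** *There is a constant $\mu_0\in(0,1)$ with the following property. For all small $h>0$ and all $\Gamma>0$, Algorithm 1 has an infinite run $\{\hat z_k\}$ on $Q$ with $\|\hat g_0\|=\Gamma$ such that:*

1. *$|\hat\tau_k|\le\bar\tau$ and $0<\hat\eta_k\le2h^{-2}$ for all $k$; also $\hat\eta_0\asymp1$, and $\hat\tau_0\to0$ as $h\to0$;*
2. *$\hat\beta_{3r+1}\asymp1$, $\hat\beta_{3r+2}\asymp h^{-2}$ and $\hat\beta_{3r+3}\asymp h^{3/2}$ for $r\ge0$;*
3. *$\|\hat g_k\|\ge\mu_0^k\Gamma$ for all $k$;*
4. *for $r\ge1$, $\hat d_{3r}$ is parallel to $\hat g_0$, and $\|\hat d_{3r}\|\asymp\|\hat g_{3r}\|\le\Gamma$;*
5. *$\|\hat z_k-\hat z_0\|\ge\mu_0\Gamma$ for $k\ge1$.*

**Proof.** Say that the algorithm is in state $(v,q)$ if $g=G\,(1,v)$ and $d$ is parallel to $(1,q)$. By (2.3),

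$$d=-G\,\frac{1+v^2}{1+qv}\,(1,q).$$

Move along $d$ to the point where the gradient is $g'=\mu G\,(1,v')$. Since $g'-g=\eta Ad$, we find

$$\mu=\frac{q-h^2v}{q-h^2v'},\qquad \tau=\mu\,\frac{1+qv'}{1+qv},\qquad \eta=\frac{(1-\tau)\|g\|^2}{d^TAd},$$

$$\beta^{\rm HS}=\frac{g'^TAd}{d^TAd}=-\mu\,\frac{(h^2+qv')(1+qv)}{(1+v^2)(h^2+q^2)}. \tag{4.3}$$

If $\beta^{\rm HS}>0$, the new direction (2.2) is parallel to $(1+tv',\,v'-t)$, where

$$t=\frac{(h^2+qv')(q-v')}{(h^2+q^2)(1+v'^2)}.$$

The new state is therefore $(v',\Phi_h(q,v'))$, with

$$\Phi_h(q,v)=\frac{qv^2(1+qv)+h^2(v^3+2v-q)}{q(q+2qv^2-v^3)+h^2(1+qv)}.$$

Fix $V>1$, and put $U=2-1/V$ and $\bar q=U/(1+U^2)$. Direct substitution gives, as $h\to0$,

$$q_3:=\Phi_h(-h,V/h)=h\big(U+O(h^2)\big),\qquad q_1:=\Phi_h(q_3,\sqrt h)\to\bar q.$$

We have $\Phi_0(\bar q,-1/\bar q)=0$ and $\partial_v\Phi_0(\bar q,-1/\bar q)=\bar q^2/(1+\bar q^2)^2\ne0$. By the implicit function theorem, there is $v_2\to-1/\bar q$ with $\Phi_h(q_1,v_2)=-h$.

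Consider the states

$$S_0=(q_1,q_1),\qquad S_1=(\sqrt h,q_1),\qquad S_2=(v_2,-h),\qquad S_3=(V/h,q_3).$$

In state $S_0$ we have $d=-g$, so it is an admissible initial state. The formulas above give the following behavior as $h\to0$.

| Step | $\lim\mu$ | $\lim\tau$ | $\beta^{\rm HS}$ |
|---|---|---|---|
| $S_0\to S_2$ and $S_1\to S_2$ | $1$ | $0$ | $\asymp1$ |
| $S_2\to S_3$ | $\dfrac1{1+V}$ | $\dfrac{1-V}{1+V}$ | $\asymp h^{-2}$ |
| $S_3\to S_1$ | $-\dfrac{(V-1)^2}{2V-1}$ | $-\dfrac{(V-1)^2}{2V(2V-1)}$ | $\asymp h^{3/2}$ |

In particular, all these coefficients are positive. Choose $V$ so close to $1$ that the limits of $|\tau|$ are less than $\bar\tau$. For small $h$, the sequence $S_0,S_2,S_3,S_1,S_2,S_3,S_1,\dots$ is then a run of Algorithm 1.

Properties 1 and 2 follow from the table and the formula for $\eta$, using $\|d\|\ge\|g\|$. Property 3 holds because the factors $\mu$ are bounded away from zero. Property 4 holds because the state at $k=3r$ is $S_1$, and the product of the three limits of $\mu$ has modulus less than $1/2$.

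Finally, $Q(\hat z_0)-Q(\hat z_1)\asymp\Gamma^2$. By convexity and descent,

$$\Gamma\|\hat z_k-\hat z_0\|\ge Q(\hat z_0)-Q(\hat z_k)\ge Q(\hat z_0)-Q(\hat z_1)\qquad(k\ge1).$$

This gives property 5 after decreasing $\mu_0$. □

### 4.2. The lower bound

**Theorem 4.1.** *Let $p\ge2$ be an integer, $0<\sigma_1<1/2$ and $\sigma_1<\sigma_2<1$. There is a constant $C_0$ with the following property. For every $\omega>0$ and all sufficiently small $\varepsilon>0$, there exist a dimension $n$, a function $E\in C^\infty(\mathbb R^n)$ and a point $w_0$ such that:*

1. *$0\le E\le C_0$, and all derivatives of orders $1,\dots,p+1$ have operator norm at most $C_0$;*
2. *the level set $\{w:E(w)\le E(w_0)\}$ lies in the open ball of radius $3$ about the origin;*
3. *for some choice of strong Wolfe steps, Algorithm 1 has $\|g_k\|\ge\varepsilon$ for all $k\le\varepsilon^{-2-1/p+\omega}$.*

**Proof.** Let $\Gamma\to0$, and set $h=1/\ln(1/\Gamma)$ and $\ell=\Gamma^{1/p}$. We first construct one block of points $w_k=(z_k,x_k)\in\mathbb R^2\times\mathbb R$. We identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$ and write $f=(0,0,1)$.

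*Step I. Amplifying the direction $f$.* Take the run of Lemma 4.1, and put

$$c=\hat g_0^T\hat g_1=\hat\tau_0\Gamma^2,\qquad \lambda=1-\Gamma^{2p},\qquad \nu=\big(\lambda(1-\lambda)(\Gamma^2+c/\hat\beta_1)\big)^{1/2}\asymp\Gamma^{p+1}.$$

Start from $w_0=(\hat z_0,0)$, and prescribe

$$g_0=\lambda\hat g_0-\nu f,\qquad \eta_0=\hat\eta_0/\lambda,$$

followed by $g_k=\hat g_k$ and $\eta_k=\hat\eta_k$ for $k\ge1$. Since $\hat\beta_1(\Gamma^2-c)=\|\hat g_1\|^2-c$, the definition of $\nu$ gives

$$\beta_1=\frac{\|\hat g_1\|^2-\lambda c}{\lambda^2\Gamma^2+\nu^2-\lambda c}=\frac{\hat\beta_1}{\lambda}.$$

By induction, for $k\ge1$ we have $z_k=\hat z_k$ and $d_k=\hat d_k+X_kf$, where $X_0=\nu$, $X_1=\hat\beta_1\nu/\lambda$ and $X_k=\hat\beta_kX_{k-1}$ for $k\ge2$. Condition (4.2) holds, because $\tau_0\to0$ and $\tau_k=\hat\tau_k$ for $k\ge1$.

We end this phase at the first multiple $m$ of $3$ for which $X_m\ge\ell$. Three steps multiply $X_k$ by a factor $\asymp h^{-1/2}$, so $m=o(\ln(1/\Gamma))$. Also $X_k=O(\ell h^{-2})$ for $k\le m$. Consequently,

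$$0=x_0<\dots<x_m=O(m\ell h^{-4})\to0,\qquad \min_{k\le m}\|g_k\|\ge\Gamma^{1+o(1)}. \tag{4.4}$$

*Step II. The zigzag.* Let $e=\hat d_m/\|\hat d_m\|=\pm\hat g_0/\Gamma$. Then $d_m=X_m(f+\zeta e)$ with $0<\zeta=O(\Gamma/\ell)$. The number $t_m=e^Tg_m$ is negative, and $|t_m|\asymp\|g_m\|$ with $|t_m|\le\Gamma$.

Put $\kappa=|t_m|/(2\Gamma)\le1/2$, and let $R$ be $\lceil1/\ell\rceil$ or $\lceil1/\ell\rceil+1$, as chosen below. Define

$$\zeta_{m-1}=0,\qquad \zeta_m=\zeta,\qquad \zeta_{m+i}=-(-\tfrac12)^i\zeta\quad(1\le i\le R),$$

$$\zeta_{m+R+1}=-\kappa\zeta_{m+R},\qquad \zeta_{m+R+2}=0.$$

Let $M=m+R+3$ and $\ell'=(1-x_m)/(R+3)\asymp\ell$. Prescribe $s_k=\ell'(f+\zeta_ke)$ for $m\le k<M$, so that $x_M=1$ and $s_{M-1}=\ell'f$. For $m<k<M$, prescribe

$$g_k=t_k(e-\zeta_{k-1}f),\qquad t_k=t_{k-1}\frac{\zeta_k-\zeta_{k-2}}{\zeta_k-\zeta_{k-1}}. \tag{4.5}$$

Explicitly,

$$t_{m+1}=|t_m|,\qquad t_{m+i}=\tfrac53(-1)^i|t_m|\quad(2\le i\le R),$$

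$$t_{M-2}=-\frac{2-\kappa}{1+\kappa}\,t_{m+R},\qquad t_{M-1}=-\frac{t_{M-2}}{\kappa}.$$

Thus $|t_m|\le|t_k|\le7\Gamma$, $|t_{M-1}|\ge3\Gamma$ and $t_k(\zeta_k-\zeta_{k-1})<0$. Choose the parity of $R$ so that $t_{M-1}e$ is a negative multiple of $\hat g_0$.

We check that the algorithm produces these directions. Suppose that $d_{k-1}$ is a positive multiple of $f+\zeta_{k-1}e$, where $m<k<M$. Then $g_k^Td_{k-1}=0$, so (4.2) holds for step $k-1$.

The vector $d=-g_k+\beta_k^{\rm HS}d_{k-1}$ lies in $\operatorname{span}\{e,f\}$, is orthogonal to $y_{k-1}$, and satisfies $g_k^Td<0$. By (4.5), the vector $f+\zeta_ke$ has the same three properties. Since $d_{k-1}^Ty_{k-1}>0$, these properties determine a single ray. So $d$ is a positive multiple of $f+\zeta_ke$. Finally, $\beta_k^{\rm HS}\|d_{k-1}\|^2=d^Td_{k-1}>0$, and hence $d_k=d$.

Define $E_0,\dots,E_M$ by (4.1) and $E_1=Q(z_1)$, with the convention $g_M^Ts_{M-1}=0$. Then

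$$E_k=Q(z_k)\quad(1\le k\le m),\qquad E_0=Q(z_0)+O(\Gamma^{2p+2}),\qquad g_0=\nabla Q(z_0)+O(\Gamma^{p+1}). \tag{4.6}$$

Since $\ell'\sum_k|\zeta_k|=O(\Gamma)$, we have, for $m\le k\le M$,

$$z_k-z_m=O(\Gamma),\qquad E_k-E_m=O(\Gamma^2),\qquad \nabla Q(z_k)=O(\Gamma),\qquad Q(z_k)-E_k=O(\Gamma^2). \tag{4.7}$$

Moreover, $Q(z_0)\le\Gamma^2/(2h^2)$. Hence all $z_k$ are $O(\Gamma h^{-2})$, and the decrease $\Delta_0=E_0-E_M$ over the block is $O(\Gamma^2h^{-2})$.

*Step III. Joining the blocks.* Let $B=\lfloor h^3\Gamma^{-2}\rfloor$, so that $B\Delta_0\to0$. With $e_0,e_1,\dots$ the standard basis of $\mathbb R^{B+2}$, consider the path

$$c_0=e_0,\qquad c_1=e_0+e_1,\qquad c_2=e_1,\qquad c_3=e_1+e_2,\qquad\dots,\qquad c_{B+1}$$

along edges of the unit cube, and put $f_j=c_{j+1}-c_j$. Consecutive edges are orthogonal, and nonadjacent edges are at distance at least $1$. Nonconsecutive vertices are at distance at least $\sqrt2$.

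Let $Z_j(z)=z$ for even $j$ and $Z_j(z)=z_0+z_M-z$ for odd $j$. For $j=0,\dots,B$, block $j$ consists of the images of $w_0,\dots,w_{M-1}$ under the isometry

$$(z,x)\mapsto(Z_j(z),\,c_j+xf_j)\in\mathbb R^2\times\mathbb R^{B+2}.$$

Its gradients are the images of the $g_k$ under the linear part of this map. Its values are $E_k-j\Delta_0-1$.

For $j<B$, the last step of block $j$ ends at the first point of block $j+1$, and the values agree. The gradient prescribed there is

$$g^+=(-1)^{j+1}\lambda\hat g_0-\nu f_{j+1}.$$

It is orthogonal to the last step $\ell'f_j$, so (4.1) and (4.2) hold for that step. Its inner product with the preceding gradient is

$$\lambda|t_{M-1}|\Gamma\ge3\lambda\Gamma^2>\|g^+\|^2.$$

Therefore $\beta^{\rm HS}<0$ and the next direction is $-g^+$, as block $j+1$ requires.

The data thus describe at least $BM\ge\Gamma^{-2-1/p+o(1)}$ steps of Algorithm 1. By (4.4) and (4.5), all gradient norms are at least $\Gamma^{1+o(1)}$.

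*Step IV. Interpolation.* Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac13]$, vanishes on $[\frac23,\infty)$, and satisfies $\chi(t)+\chi(1-t)=1$ on $[0,1]$. The derivatives of $\chi(\|\cdot\|)$ have operator norms bounded independently of the dimension. Define

$$Q_j(z)=Q(Z_j(z))-j\Delta_0-1,\qquad F(z,x)=\chi(\|z\|)\sum_{j=0}^{B+1}\chi(\|x-c_j\|)\,Q_j(z).$$

Near any point at most two terms are nonzero. So $F$ and its derivatives up to order $p+1$ are bounded by a constant.

We compare $F$ with the data at the $k$th point of block $j$. If $k\le m$, then $F=Q_j$ near this point, by (4.4). By (4.6), the data are matched exactly for $1\le k\le m$. For $k=0$, the errors are $O(\Gamma^{2p+2})$ in the value and $O(\Gamma^{p+1})$ in the gradient.

If $m<k<M$, then at this point

$$F=\chi(x_k)Q_j+(1-\chi(x_k))Q_{j+1},$$

$$\nabla F=\chi(x_k)\nabla Q_j+(1-\chi(x_k))\nabla Q_{j+1}+\chi'(x_k)(Q_j-Q_{j+1})f_j.$$

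Here $Q_j$ involves $Q$ at $z_k$, while $Q_{j+1}$ involves $Q$ at $z_0+z_M-z_k=z_0+O(\Gamma)$. By (4.6) and (4.7), both are within $O(\Gamma^2)$ of the prescribed value, and both have gradient $O(\Gamma)$. The errors are therefore $O(\Gamma^2)$ in the value and $O(\Gamma)$ in the gradient.

At each point $w'$ with $k=0$ or $m<k<M$, let $\delta E$ and $\delta g$ be the prescribed value and gradient minus those of $F$. Add to $F$ the function

$$\chi(\|w-w'\|/r)\,\big(\delta E+\delta g^T(w-w')\big),$$

where $r=c'\Gamma$ if $k=0$ and $r=c'\ell$ if $m<k<M$.

A point with $m<k<M$ is at distance at least $\ell'$ from every other iterate. A point with $k=0$ is at distance at least $\mu_0\Gamma$ from every other iterate, by property 5 of Lemma 4.1 and the geometry of the path. For a small constant $c'$, the supports of the corrections are thus disjoint and contain no other iterate.

The derivatives of a correction up to order $p+1$ are

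$$O\big(|\delta E|\,r^{-p-1}+\|\delta g\|\,r^{-p}\big)=O(1)$$

in both cases. The corrected function matches all the data. It has compact support in the open ball of radius $3$ and takes the value $-1+o(1)$ at the initial point. Adding a constant gives a function $E$ with properties 1 and 2.

Finally, we may assume $\omega<1$. Take $\Gamma=\varepsilon^{1-\omega/4}$. For small $\varepsilon$, all the gradient norms are at least $\varepsilon$, and the number of steps exceeds $\varepsilon^{-2-1/p+\omega}$. □

## 5. Conclusions

We have given rates for the convergence theorem of Livieris and Pintelas, with their algorithm unchanged, for bounded iterates and smooth error functions. With Lipschitz derivatives of orders $1$, $2$ and $p$, the dimension-free complexity is $O(\varepsilon^{-2-1/p})$. For $\sigma_1<1/2$ this exponent is exact. It approaches the exponent $2$ of steepest descent as $p$ grows, but exceeds it for every finite $p$. For a fixed logistic network with weight decay, the smallest gradient norm decays faster than $1/N$.

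The bounds count iterations rather than line search evaluations, and they do not assert convergence of the weights. The lower bound uses a growing dimension and specially chosen Wolfe steps, and it matches the upper bound only up to a factor $\varepsilon^{o(1)}$. We do not claim that Theorems 3.2 and 3.3 are sharp.

## References

[1] H. Attouch, J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Mathematical Programming 116 (2009) 5–16.

[2] P. Borwein, T. Erdélyi, Polynomials and Polynomial Inequalities, Springer, New York, 1995.

[3] C. Cartis, N.I.M. Gould, Ph.L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM Journal on Optimization 20 (2010) 2833–2852.

[4] R. Chan–Renous-Legoubin, C.W. Royer, A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression, EURO Journal on Computational Optimization 10 (2022) 100044.

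[5] F. Colombini, E. Jannelli, S. Spagnolo, Well-posedness in the Gevrey classes of the Cauchy problem for a nonstrictly hyperbolic equation with coefficients depending on time, Annali della Scuola Normale Superiore di Pisa 10 (1983) 291–312.

[6] S. Das Gupta, R.M. Freund, X.A. Sun, A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[7] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686.

[8] M. Ghisi, M. Gobbino, Higher order Glaeser inequalities and optimal regularity of roots of real functions, arXiv:1107.2694.

[9] J.C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, SIAM Journal on Optimization 2 (1992) 21–42.

[10] W.W. Hager, H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search, SIAM Journal on Optimization 16 (2005) 170–192.

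[11] M.R. Hestenes, E. Stiefel, Methods of conjugate gradients for solving linear systems, Journal of Research of the National Bureau of Standards 49 (1952) 409–436.

[12] M. Kimiaei, S. Babaie-Kafaki, Safeguarded learning-assisted nonlinear conjugate gradient methods, arXiv:2611.25707.

[13] I.E. Livieris, P. Pintelas, A new conjugate gradient algorithm for training neural networks based on a modified secant equation, Applied Mathematics and Computation 221 (2013) 491–502.

[14] S. Łojasiewicz, Ensembles semi-analytiques, IHÉS, Bures-sur-Yvette, 1965.

[15] A. Neumaier, M. Kimiaei, B. Azmi, Globally linearly convergent nonlinear conjugate gradients without Wolfe line search, Numerical Algorithms 97 (2024) 1607–1633.

[16] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in: Numerical Analysis, Lecture Notes in Mathematics, vol. 1066, Springer, Berlin, 1984, pp. 122–141.

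[17] Z. Wei, G. Li, L. Qi, New quasi-Newton methods for unconstrained optimization problems, Applied Mathematics and Computation 175 (2006) 1156–1188.

[18] S. Xiong, S. Jerad, C. Cartis, A parameter-free first-order algorithm for non-convex optimization with $\tilde O(\epsilon^{-5/3})$ global rate, arXiv:2605.02127.

[19] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Mathematische Annalen 264 (1983) 495–515.

[20] Y. Yomdin, G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Mathematics, vol. 1834, Springer, Berlin, 2004.

[21] L. Zhang, W. Zhou, D. Li, Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search, Numerische Mathematik 104 (2006) 561–572.
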